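# EXACT CAUSAL SOFTMAX TRANSFORMERS ARE VERIFIABLE UP TO ANY POSITIVE MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the complexity of verifying causally masked softmax transformers in exact real arithmetic, over inputs of every length, up to a positive margin. Weights are rational, the alphabet is part of the instance, and rotary positional encodings are allowed if their angles are rational or rational multiples of $\pi$. Deciding whether some input reaches an output threshold is undecidable without a margin and NEXP-complete with one. It is NP-complete when the depth and the number of rotary angles are bounded and the weights and the inverse margin are polynomially bounded. Lifting any one of these four restrictions restores NEXP-completeness. The upper bounds hold even though shortest witnesses can be exponentially long in the NP case and doubly exponentially long in general. They follow from a bounded-variation theorem: in a fixed transformer without positional encodings, the hidden vectors at the occurrences of one symbol in a word of length $N$ trace a path of length $O(\log N)$. We also obtain the same classification for approximate equivalence, and a computable bound for approximate length generalization.

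## 1 INTRODUCTION

Can one certify that no input, however long, drives a transformer's output up to a given threshold? We study this question for causal softmax attention evaluated over the reals, with no rounding and no context limit.

Anonymous (2027) answers it at fixed precision, where nonemptiness is NEXP-complete. That upper bound depends on underflow. Once a head selects enough positions, all its coefficients round to zero, so the network is a finite automaton with singly exponential witnesses. Exact attention never underflows. In related models with unbounded precision, nonemptiness is undecidable (Sälzer et al., 2025; 2026) and length generalization has no computable bound (Yang et al., 2026). These negative results concern exact decisions. We show that for exact softmax any positive margin gives decidability, and we determine the cost.

**Verification with a margin.** Given a transformer $T$ and $\gamma>0$, the task is to distinguish "$T(w)\ge0$ for some word" from "$T(w)<-\gamma$ for every word". For the model of Section 2.1, which includes rotary encodings, Theorem 2 gives the following classification.

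| Restrictions | Complexity |
|---|---|
| Bounded depth, boundedly many rotary angles, polynomial weights, inverse-polynomial margin | NP-complete |
| At most three of these four restrictions, positive margin | NEXP-complete |
| Margin zero, even with two layers, weights in $[-1,1]$, and no positional encoding | Undecidable |

In the first row, verification over all lengths has the same complexity as verification of a feed-forward ReLU network (Katz et al., 2017). In the second, exact arithmetic has the same complexity as fixed precision.

**Long witnesses with short descriptions.** Neither upper bound can be obtained by writing down a witness. A single weight of size $W$ can force every witness to have length at least $e^W$. We show that doubly exponential length always suffices up to the margin (Theorem 7), and that witnesses have certificates exponentially shorter than this bound. In the first row of the table, without positional encodings, every input can be replaced, up to the margin, by a word with polynomially many runs of repeated symbols (Corollary 9).

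**Succinctness.** The same certificates bound automaton size. The consistency recognizer of Anonymous (2027) uses exponentially large weights. For exact softmax at constant depth without positional encodings, recognizing that language requires exponential size, exponential weights, or an exponentially small margin (Corollary 10).

**Proof strategy.** New tokens can move an attention output only by increasing its normalizer. The logarithm of the normalizer has a small range, and it can decrease only when the query moves. Induction on layers therefore bounds the total movement of the hidden vectors. A word then splits into few blocks whose internal order is nearly irrelevant, and a certificate lists their symbol counts in binary. A subsampling argument bounds the length of the word. Rotary phases are replaced by digit sums in a finite group, which can be counted without enumerating positions.

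## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm, and also for the induced distance to zero on the torus $(\mathbb R/\mathbb Z)^m$. The indicator of $P$ is $\mathbb 1\{P\}$. A word $w=a_1\cdots a_N$ over $\Sigma$ is preceded by a marker $a_0=\mathrm{BOS}\notin\Sigma$.

### 2.1 Exact softmax transformers

We use the architecture of Anonymous (2027), remove all rounding, and allow several heads and rotary encodings (Su et al., 2024). There are $L\ge1$ layers, each with at most $H$ heads. The vector $\mathbf h_i^0$ is the embedding of $a_i$. Each head in layer $\ell$ obtains $\mathbf q_i,\mathbf k_i,\mathbf v_i$ from $\mathbf h_i^{\ell-1}$ by affine maps, and

$$
s_{ij}=\langle \mathrm{Rot}_i\mathbf q_i,\mathrm{Rot}_j\mathbf k_j\rangle,\qquad
\mathbf c_i=\frac{\sum_{j=0}^i e^{s_{ij}}\mathbf v_j}{\sum_{j=0}^i e^{s_{ij}}},\qquad
\mathbf h_i^\ell=f^\ell\Big(\mathbf h_i^{\ell-1}+\sum_{\text{heads}}\mathbf c_i\Big).\tag{1}
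$$

Here $f^\ell$ is a ReLU network with one hidden layer. The transformer specifies angles $\theta_1,\dots,\theta_m$, each rational or a rational multiple of $\pi$. The map $\mathrm{Rot}_i$ turns the $t$-th coordinate pair through $i\theta_t$ and fixes the remaining coordinates. The case $m=0$ has no positional encoding. The output $T(w)$ is the first coordinate of $\mathbf h_N^L$.

All weights, including biases and embeddings, are rational and have absolute value at most $W\ge1$. They are listed densely in binary. The instance size $S$ therefore bounds $L$, $H$, $m$, $|\Sigma|$, and all dimensions.

### 2.2 Verification with a margin

**Definition 1 (Margin nonemptiness).** An instance consists of $T$ and a rational $\gamma\in(0,1]$. It is positive if $T(w)\ge0$ for some $w\in\Sigma^*$, and negative if $T(w)<-\gamma$ for all $w\in\Sigma^*$.

This is a promise problem. An algorithm must accept positive instances and reject negative ones, and a reduction must produce one of the two kinds. Other thresholds are handled by changing the output bias.

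**Theorem 2 (Complexity of margin nonemptiness).** *For the transformers of Section 2.1, with the alphabet part of the instance, the following hold.*

*(a) Margin nonemptiness is solvable in nondeterministic time $(SW/\gamma)^{O(L^2(m+1))}$. In particular, it is in NEXP.*

*(b) For fixed $L_0\ge3$ and $m_0\ge0$, it is NP-complete on instances with*
$$L\le L_0,\qquad m\le m_0,\qquad W\le S,\qquad \gamma\ge1/S.$$

*(c) If any one of these four restrictions is removed, it is NEXP-complete.*

*(d) With $\gamma=0$ it is undecidable, even for $L=2$, $m=0$, and $W=1$.*

Adding unused coordinates shows that (b) covers every fixed polynomial bound on $W$ and $1/\gamma$. Section 6 proves the theorem.

### 2.3 Stability of attention

Put $\alpha=(\theta_1,\dots,\theta_m)/2\pi$, and call $i\alpha\bmod1$ the *phase* of position $i$. Append the numbers $\cos i\theta_t$ and $\sin i\theta_t$ to each hidden vector. Position now enters only through an embedding $e(a_i,i\alpha)$. Each head has a score function $s(x,y)$ and a value function $v(y)$. Each layer has an update $F^\ell$ whose arguments are the old vector and the head outputs.

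Appendix A.1 gives a computable integer $A=(SW)^{O(L)}$ with $A\ge\max\{10,H\}$, and a box $X$ with integer corners of norm at most $A$. The embeddings and updates take values in $X$, and for hidden vectors in $X$,

$$
|s|\le A,\qquad \|v\|\le A,\qquad s,\ v,\ F^\ell,\ e(a,\cdot)\text{ are $A$-Lipschitz}.\tag{2}
$$

The Lipschitz bounds use the maximum norm on all arguments jointly. Set $G=A^{5L}$.

For a head, a query point $x\in X$, and a finite list $\mu$ of points $y_j\in X$ with positive masses $\mu_j$, define

$$
Z(x,\mu)=\sum_j\mu_je^{s(x,y_j)},\qquad
C(x,\mu)=\frac{\sum_j\mu_je^{s(x,y_j)}v(y_j)}{Z(x,\mu)}.
$$

We write $\mu+\nu$ for the union of two such lists.

**Lemma 3 (Stability).** *Let $\mu$ be nonempty.*

*(a) Moving $x$ and every point of $\mu$ by at most $\epsilon$ within $X$ changes $\ln Z$ by at most $A\epsilon$ and $C$ by at most $2A^2\epsilon$.*

*(b) For every $\nu$,*
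$$
\|C(x,\mu+\nu)-C(x,\mu)\|\le2A\,\frac{Z(x,\nu)}{Z(x,\mu+\nu)}\le2A\ln\frac{Z(x,\mu+\nu)}{Z(x,\mu)}.
$$

*Proof.* In (a), each score changes by at most $A\epsilon$, which bounds the change in $\ln Z$. Interpolate linearly between the old and new scores. The derivative of a coordinate of $C$ is the covariance of that value coordinate with the score change, under the current attention weights. Its magnitude is at most $A\cdot A\epsilon$. Changing the values adds at most $A\epsilon$.

In (b), the new output is a convex combination of $C(x,\mu)$ and $C(x,\nu)$, and both have norm at most $A$. The last inequality is $1-1/u\le\ln u$. ■

By (a) and induction on layers, moving every embedding by at most $\epsilon$ changes the output by at most

$$(2A^3)^L\epsilon\le G\epsilon.\tag{3}$$

**Other architectures.** The upper bounds use only (2) and the fact that the maps can be evaluated to $b$ bits in time polynomial in $S,A,b$. They therefore cover additive sinusoidal encodings with the same angles. They also cover pre-norm blocks with GELU or gated SiLU units, provided that normalization has a positive stabilizing constant whose inverse is counted as a weight. They do not cover hard attention, sliding windows, linear distance biases, or length-dependent temperatures.

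## 3 Bounded variation

In Sections 3 and 4, every position carries a *label* from a finite set $\Gamma$, and its embedding $e(a)$ depends only on its label $a$. For $m=0$, the labels are the input symbols and BOS. Section 6.1 reduces rotary encodings to this case.

Fix a word with positions $0,\dots,N$ and a label $a$ that occurs in it. Let $x_a^\ell(i)$ be the layer-$\ell$ vector at the last occurrence of $a$ at or before $i$. If there is none, use the first occurrence of $a$. Put

$$V_\ell(a)=\sum_{i=1}^N\|x_a^\ell(i)-x_a^\ell(i-1)\|.$$

Let $\mu_i^\ell$ list $\mathbf h_0^\ell,\dots,\mathbf h_i^\ell$ with unit masses. For a head in layer $\ell$, the effect of position $i$ on this label's normalizer is

$$
\Delta_a(i)=\ln Z\big(x_a^{\ell-1}(i),\mu_i^{\ell-1}\big)-\ln Z\big(x_a^{\ell-1}(i),\mu_{i-1}^{\ell-1}\big)\ge0.
$$

**Theorem 4 (Bounded variation).** *Suppose that embeddings depend only on labels, and put $E=2A+\ln(N+1)$. For every occurring label $a$, every layer $\ell$, and every head in that layer,*

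$$V_\ell(a)\le A^{5\ell}E,\qquad \sum_{i=1}^N\Delta_a(i)\le A^{5\ell}E.$$

*Proof.* We have $V_0(a)=0$. For the inductive step, abbreviate $x=x_a^{\ell-1}$, $\mu_i=\mu_i^{\ell-1}$, and $V=V_{\ell-1}(a)$. The potential $\Phi(i)=\ln Z(x(i),\mu_i)$ lies in $[-A,A+\ln(N+1)]$. Lemma 3(a) gives

$$|\Phi(i)-\Phi(i-1)-\Delta_a(i)|\le A\|x(i)-x(i-1)\|.\tag{4}$$

Summing over $i$ yields $\sum_i\Delta_a(i)\le E+AV\le A^{5\ell}E$.

By Lemma 3, the sequence $C(x(i),\mu_i)$ has total variation at most

$$2A^2V+2A\sum_i\Delta_a(i)\le4A^2V+2AE.$$

At each occurrence of $a$, this sequence equals the actual head output. Summing over at most $A$ heads and applying $F^\ell$ gives

$$V_\ell(a)\le A\big(V+A(4A^2V+2AE)\big)\le5A^4V+2A^3E\le A^{5\ell}E.\qquad■$$

Two attention weights may differ by a factor $e^{2A}$, but this factor never enters the bound. That is what makes polynomial certificates possible when the scores are polynomially large.

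## 4 Short certificates

A certificate divides the input into blocks. For each block, it records the label counts and one approximate hidden vector per label and layer.

**Definition 5 (Summary).** An *$\eta$-summary* consists of nonzero count vectors $\mathbf n_0,\dots,\mathbf n_r\in\mathbb N_0^\Gamma$ and points $g_{t,a}^\ell\in X$, for $0\le\ell\le L$ and $\mathbf n_t(a)>0$. The first and last count vectors have total one. Let $\nu_t^\ell$ list the points $g_{u,a}^\ell$ with $u\le t$, with masses $\mathbf n_u(a)$.

Whenever $\mathbf n_t(a)>0$ and $1\le\ell\le L$, the following conditions must hold, where $g=g_{t,a}^{\ell-1}$.

- **(S1)** $\|g_{t,a}^0-e(a)\|\le\eta$.
- **(S2)** $\big\|g_{t,a}^\ell-F^\ell\big(g,(C(g,\nu_t^{\ell-1}))_{\text{heads}}\big)\big\|\le\eta$.
- **(S3)** If $\mathbf n_t$ has total greater than one, then $\ln Z(g,\nu_t^{\ell-1})-\ln Z(g,\nu_{t-1}^{\ell-1})\le\eta$ for every head in layer $\ell$.

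The *value* of the summary is the first coordinate of the unique point $g_{r,a}^L$. A word, including its BOS, *fits* the summary if it splits into consecutive blocks with these count vectors.

**Theorem 6 (Soundness and existence of summaries).** *Suppose that embeddings depend only on labels, and let $0<\eta\le1$.*

*(a) The output on every word fitting an $\eta$-summary is within $G\eta$ of its value.*

*(b) Every word of length $N$ fits an $\eta$-summary with $O(|\Gamma|LHA^4GE/\eta)$ blocks, whose points have rational coordinates of $O(\log(A/\eta))$ bits.*

*Proof of (a).* We show by induction that a position with label $a$ in block $t$ has its layer-$\ell$ vector within $\epsilon_\ell=A^{5\ell}\eta$ of $g_{t,a}^\ell$. The base case is (S1).

In a head of layer $\ell$, replace the query point and all visible points by their summary points. The output changes by at most $2A^2\epsilon_{\ell-1}$. For a singleton block, the resulting list is $\nu_t^{\ell-1}$. For any other block, it contains $\nu_{t-1}^{\ell-1}$ and is contained in $\nu_t^{\ell-1}$. By (S3) and Lemma 3(b), completing it to $\nu_t^{\ell-1}$ changes the output by at most $2A\eta$. Condition (S2) now bounds the new error by

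$$A(2A^2\epsilon_{\ell-1}+2A\eta)+\eta\le A^5\epsilon_{\ell-1}.\qquad■$$

*Proof of (b).* Put $\xi=\eta/A^4$. The *cost* of position $i\ge1$ is the sum of all the quantities $\|x_a^\ell(i)-x_a^\ell(i-1)\|$ and $\Delta_a(i)$, over labels, layers, and heads. By Theorem 4, the total cost is at most $|\Gamma|L(H+1)GE$.

Make singleton blocks of positions $0$ and $N$, and of every position where the cumulative cost reaches or passes a new multiple of $\xi$. The maximal remaining intervals are the other blocks. Each of these has cost less than $\xi$, and the number of blocks is as claimed.

Suppose that block $t$ is $\{u+1,\dots,u'\}$. Obtain $g_{t,a}^\ell$ by rounding $x_a^\ell(u')$ to the grid of spacing $1/\lceil1/\xi\rceil$ in $X$. Every hidden vector is then within $2\xi$ of its summary point. This gives (S1).

For (S2), let $i$ be the last occurrence of $a$ in the block. Then $x_a^{\ell-1}(j)=\mathbf h_i^{\ell-1}$ for $i\le j\le u'$, and $\sum_{i<j\le u'}\Delta_a(j)\le\xi$. Extending the list visible at $i$ to position $u'$ thus changes each head output by at most $2A\xi$. Passing to summary points changes it by at most $4A^2\xi$. The left side of (S2) is at most $\xi+A(2A\xi+4A^2\xi)\le\eta$.

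For (S3), summing (4) over the block gives $\Phi(u')-\Phi(u)\le A\xi$. Replacing the query $x_a^{\ell-1}(u)$ by $x_a^{\ell-1}(u')$ in $\Phi(u)$ costs at most $A\xi$. Passing to summary points costs at most $2A\xi$ in each of the two logarithms. The total is at most $6A\xi\le\eta$. ■

## 5 Witness lengths and succinctness

### 5.1 Shortening an input

The size of a summary is polynomial in $\log N$, so we need a bound on $N$. Here rotary encodings are allowed again.

**Theorem 7 (Length bound).** *Given $T$ and a rational $\epsilon\in(0,1]$, one can compute an integer $N_0$, in time polynomial in $S$, $A$, and $\log(1/\epsilon)$, with the following property. For every word $w$ there is a word $w'$ with $|w'|\le N_0$ and $|T(w)-T(w')|\le\epsilon$. In particular, $\log N_0\le\mathrm{poly}(S,A,\log(1/\epsilon))$.*

**Example.** Give BOS score $W$ and value $1$, and give all other positions score and value $0$. The head returns $y=e^W/(e^W+N)$. The output $1/2-y$ is nonnegative only when $N\ge e^W$, and is at least $-1/4$ only when $N\ge e^W/3$. This transformer has size $O(\log W)$. Thus $N_0$ must be exponential in $W$ and doubly exponential in $S$.

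**How the shortening works.** We cut $w$ into equal blocks and replace each block by a sample of its subwords. A sampled subword must reappear at nearly its original phase, so we insert filler until that phase recurs. The next lemma, proved in Appendix A.2, bounds the wait.

**Lemma 8 (Return times).** *For an integer $J\ge2$, one can compute an integer $\tau\ge1$ in time $\mathrm{poly}(S,\log J)$ such that any $\tau$ consecutive integers include an $n$ with $\|n\alpha\|\le1/J$.*

*Proof of Theorem 7.* Put $J=\lceil3AG/\epsilon\rceil$, take $\tau$ from Lemma 8, and set

$$
R=9^AJ,\quad B=R^L,\quad q=R\tau,\quad D=|\Sigma|J^m,\quad k=DR^2,\quad N_0=B^2q+Bk(q+\tau)+\tau.
$$

Assume that $N=|w|>N_0$, since otherwise $w'=w$ works. Partition the torus into cubes of side $1/J$. The *type* of a position $i\ge1$ is its symbol together with the cube containing its phase. There are $D$ types.

Let $b=q\lfloor(N-1)/(Bq)\rfloor\ge Bq$. Split $w$ into $B$ blocks of length $b$, followed by a nonempty block of length at most $Bq\le b$. Split each of the first $B$ blocks into chunks of length $q$.

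*Sampling.* Draw $k$ chunks independently and uniformly from one block. Their average type distribution has expected squared Euclidean distance at most $1/k$ from that of the block. Some sample therefore has $\ell_1$-distance at most $\sqrt{D/k}=1/R$. Fix such a sample for each block.

The corresponding block of $w'$ consists of $k$ slots of length $q+\tau$. By Lemma 8, each sampled chunk can be placed in its slot so that all its phases move by at most $1/J$. Copied positions keep their original types. The other positions receive an arbitrary symbol and no type. They form a fraction at most $1/R$ of the block. Hence corresponding blocks have type distributions within total variation distance $2/R$.

End $w'$ with a block of at most $\tau$ positions whose last position copies the last position of $w$, again with phase error at most $1/J$. Then $|w'|\le N_0$.

*Comparison.* Number the blocks of both words from $1$ to $B+1$. Consider two positions, each in either word, that have the same type and the same block number $t\ge R^\ell$. We claim that their layer-$\ell$ vectors differ by at most

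$$\epsilon_\ell=3A^{5\ell+1}/J.$$

For $\ell=0$, their symbols agree and their phases differ by at most $3/J$, so (2) applies.

Let $\ell\ge1$. For either position, the visible positions outside blocks $R^{\ell-1},\dots,t-1$ form a fraction at most $(R^{\ell-1}+1)/(t+1)\le2/R$ of all visible positions. We can therefore couple the two uniform distributions on visible positions so that, except with probability $6/R$, the coupled positions have the same type and the same block number, which is at least $R^{\ell-1}$.

The exceptional event carries at most a fraction $6e^{2A}/R\le6/J$ of either normalizer. By Lemma 3(b), deleting it changes each head output by at most $12A/J$. The induction hypothesis applies to the two queries and to all remaining pairs. By Lemma 3(a), the new hidden vectors differ by at most

$$A(2A^2\epsilon_{\ell-1}+24A/J)\le A^5\epsilon_{\ell-1}.$$

This proves the claim. The two final positions have the same type and block number $B+1$, so the outputs differ by at most $3AG/J\le\epsilon$. ■

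### 5.2 Runs and automata

**Corollary 9 (Few runs).** *Let $m=0$ and $0<\epsilon\le1$. For every word $w$ there is a word $w'=b_1^{n_1}\cdots b_r^{n_r}$, with each $b_t\in\Sigma$, such that $|T(w)-T(w')|\le\epsilon$ and*

$$r+\sum_t\log n_t\le(SW/\epsilon)^{O(L^2)}.$$

*Proof.* Apply Theorem 7 with error $\epsilon/2$, then Theorem 6(b) with $\eta=\epsilon/(4G)$. Sort each block. The sorted word fits the same summary, so sorting changes the output by at most $2G\eta=\epsilon/2$. ■

**Corollary 10 (Automata size).** *Let $m=0$ and $\mathcal L\subseteq\Sigma^{\le N}$. Suppose that $T\ge0$ on $\mathcal L$ and $T<-\gamma$ on $\Sigma^{\le N}\setminus\mathcal L$. Then $\mathcal L$ has an NFA with at most*

$$\exp\big((SW/\gamma)^{O(L^2)}\log^2(N+2)\big)$$

*states.*

*Proof.* For each word in $\mathcal L$, take a summary from Theorem 6(b) with $\eta=\gamma/(2G)$. Every word fitting it has the same length and output at least $-\gamma$, and so belongs to $\mathcal L$. The NFA guesses the count vectors of one such summary and counts them down in order. With at most $r$ blocks, it needs at most $1+(N+1)^{|\Sigma|r}$ states. ■

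The consistency language of Anonymous (2027, Definition 2 and Proposition 3) has words of length $2^{n+1}(n+3)$ and needs $2^{2^n}$ NFA states. Recognizing it as in Corollary 10 therefore forces $SW/\gamma\ge2^{\Omega(n/L^2)}$.

## 6 Complexity of nonemptiness

### 6.1 Upper bound

*Proof of Theorem 2(a).* Put $\epsilon=\gamma/6$ and $\eta=\epsilon/G$. Compute $N_0$ by Theorem 7, and let $\lambda$ be its number of binary digits.

*Finite labels for phases.* Put $Q=\lceil\lambda AG/\epsilon\rceil$ and $\mathcal P=(Q^{-1}\mathbb Z/\mathbb Z)^m$. For $0\le t<\lambda$, compute $\rho_t\in\mathcal P$ within $1/Q$ of $2^t\alpha$. For $i=\sum_ti_t2^t$ with binary digits $i_t$, define

$$z_i=\sum_ti_t\rho_t\in\mathcal P.$$

Then $\|z_i-i\alpha\|\le\lambda/Q$ for $i\le N_0$. Let $\widetilde T$ use the embeddings $e(a_i,z_i)$. By (2) and (3), $|\widetilde T(w)-T(w)|\le\epsilon$ whenever $|w|\le N_0$. The embeddings of $\widetilde T$ depend only on labels in $\Gamma=(\Sigma\cup\{\mathrm{BOS}\})\times\mathcal P$.

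The histogram of $z_i$ on any interval in $[0,N_0]$ is computable in time polynomial in $S$, $\lambda$, and $|\mathcal P|$. Indeed, the histogram on $[0,2^{t+1})$ is that on $[0,2^t)$ plus its translate by $\rho_t$. Every prefix is a union of at most $\lambda$ aligned dyadic intervals, and each of these has a translate of one such histogram. Subtracting two prefix histograms handles a general interval.

*The algorithm.* Guess count vectors and points within the size bounds of Theorem 6(b) for length $N_0$. Accept if the following checks pass.

1. The word length is at most $N_0$, and BOS occurs exactly in the first block.
2. In every block, the counts summed over symbols equal the histogram of $z_i$ on the interval occupied by that block.
3. The left sides of (S1)–(S3), computed to accuracy $\eta/2$, are at most $3\eta/2$.
4. The value is at least $-3\epsilon$.

Checks 1 and 2 hold exactly when the counts come from an actual word of length at most $N_0$. To build such a word, distribute the prescribed symbols among the positions of each block that share a value of $z_i$. Check 3 accepts every $\eta$-summary and accepts only $2\eta$-summaries.

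*Correctness.* A positive instance has a word of length at most $N_0$ with $T\ge-\epsilon$, and hence with $\widetilde T\ge-2\epsilon$. By Theorem 6, this word fits an $\eta$-summary of value at least $-3\epsilon$. Conversely, an accepted certificate is fitted by a word with $\widetilde T\ge-5\epsilon$. That word has $T\ge-6\epsilon=-\gamma$, so the instance is not negative.

*Running time.* The numbers $\lambda$, $Q$, and $1/\eta$ are polynomial in $SA^L/\gamma$. The certificate therefore has size $(SA^L/\gamma)^{O(m+1)}$. Every normalizer lies between $e^{-A}$ and $(N_0+1)e^A$, so check 3 needs only polynomially many bits of precision. Substituting $A=(SW)^{O(L)}$ gives the stated time. It is $2^{\mathrm{poly}(S)}$ in general and polynomial under the restrictions in (b). ■

### 6.2 Lower bounds

Heads in the following constructions write into unused coordinates. A layer preserves a coordinate $x$ as $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$.

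**Checking counter programs.** Consider a nondeterministic program with increments, decrements, and zero tests. Give each control state its own counter, and remove self-loops by inserting states. Let $\Sigma$ be the set of transitions. A transition $a$ has an effect vector $\mathbf u_a$ with entries in $\{-1,0,1\}$, and a set $I_a$ of counters that it tests for zero. Let $\mathbf u_{\mathrm{BOS}}$ put $1$ in the counter of the initial state, and let $I_{\mathrm{BOS}}$ be empty.

A word is a run exactly when every vector $\mathbf x(i)=\sum_{j\le i}\mathbf u_{a_j}$ is nonnegative and vanishes on $I_{a_i}$. A head with constant scores returns $\mathbf y(i)=\mathbf x(i)/(i+1)$, whose entries lie in $[-1,1]$. The first layer computes the penalty

$$
p_i=\sum_t\mathrm{ReLU}(-y_t(i))+\sum_t\mathrm{ReLU}\big(y_t(i)-1+\mathbb 1\{t\in I_{a_i}\}\big).
$$

It is zero if the conditions at $i$ hold, and at least $1/(i+1)$ otherwise. A second layer with constant scores outputs

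$$-\frac1{N+1}\sum_{i=0}^Np_i-\mathbb 1\{a_N\text{ is not a halting transition}\}.\tag{5}$$

All weights lie in $[-1,1]$.

*Proof of Theorem 2(d).* Expression (5) is zero on halting runs and negative on all other words. Halting of counter programs is undecidable (Minsky, 1967). ■

**Bounding the run length.** Given $N_1$, put $\delta=1/(N_1+1)$. The first head also supplies $1/(N+1)$ by averaging the BOS indicator. Subtract

$$\mathrm{ReLU}\big(\delta-1/(N+1)\big)\tag{6}$$

from (5). The output is now zero on halting runs of length at most $N_1$, and at most $-\delta^2/2$ on all other words.

*Proof of Theorem 2(b).* Membership follows from (a). Given a 3-CNF formula, a counter program guesses an assignment and checks the clauses in polynomially many steps $N_1$. It can halt exactly when the formula is satisfiable. Use (5) and (6) with $\gamma=\delta^2/4$, adding unused coordinates until $S\ge1/\gamma$. ■

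**Exponential tableaux.** For (c), we use the standard tableau encoding of NEXP. There are a fixed alphabet $\Omega\supseteq\{0,1,\#,\mathsf{acc}\}$ and a fixed rule $\varphi:\Omega^3\to\Omega$ for which the following promise problem is NEXP-hard. An instance gives a nonempty word $u$ and a number $n$ in unary, with $M=2^n>|u|+1$. A *tableau* is a sequence satisfying

$$
a_0=\#,\qquad a_1\cdots a_M\in u\{0,1\}^*\#,\qquad
a_i=\varphi(a_{i-M-1},a_{i-M},a_{i-M+1})\quad(i>M).\tag{7}
$$

Either some tableau contains $\mathsf{acc}$ by position $M^2$, or no tableau contains it. The rows are the configurations of a deterministic one-tape verifier for an NEXP-complete language. The word $u$ holds its initial state and input, the free bits provide its certificate and workspace, and $M$ exceeds its running time.

*Proof of Theorem 2(c).* Membership follows from (a). We first prove hardness with $L=3$, $m=0$, $W=1$, and an exponentially small margin.

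*The program.* A counter program guesses sequences $a_0,\dots,a_{M^2}$ and $b_0,\dots,b_{M^2}$ over $\Omega$, with the first running $M-1$ places ahead of the second. It keeps the last three symbols of $b$ in its control state. It checks the first two conditions of (7), that $\mathsf{acc}$ occurs in $a$, and that

$$a_i=\varphi(b_{i-M-1},b_{i-M},b_{i-M+1})\qquad(M<i\le M^2).$$

After each guess, it loads the record $(i,a_i)$ or $(i,b_i)$ into $r=O(n)$ designated Boolean counters. It then executes an *emit* transition, with sign $+1$ for $a$ and $-1$ for $b$. Finally, it cycles these counters through all of $\{0,1\}^r$, executes a *test* transition at each value, and halts. Emit and test transitions change only the control state.

Indices are stored in binary in $O(n)$ Boolean counters. The program has polynomial size, and its runs have length at most a number $N_1$ computable in polynomial time. For a halting run, let $D(z)$ be the sum of the signs emitted with record $z$. Then $D=0$ exactly when $a=b$. Thus the tableau instance is positive exactly when some halting run has $D=0$.

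*Comparing the records.* Let the first layer also compute $\mathrm{ReLU}(y_t)-\mathrm{ReLU}(y_t-\delta)$ for the record counters. On a run of length at most $N_1$, this gives $\delta\mathbf z(i)$, where $\mathbf z(i)\in\{0,1\}^r$ is their content.

Insert a middle layer that uses these vectors as queries and keys. Its value is the sign at emit transitions and zero elsewhere. At a test position its head returns

$$c_i=\frac1{Z_i}\sum_zD(z)e^{\delta^2\langle\mathbf z(i),z\rangle},\qquad Z_i\le e^r/\delta.$$

The matrix $(e^{\delta^2\langle z',z\rangle})_{z',z}$ is the $r$-th tensor power of

$$\begin{pmatrix}1&1\\1&e^{\delta^2}\end{pmatrix}.$$

The inverse of this $2\times2$ matrix has absolute row sums at most $4/\delta^2$. If the integer vector $D$ is nonzero, some test position therefore has

$$|c_i|\ge(\delta^2/4)^r\delta e^{-r}\ge\delta(\delta^2/12)^r.$$

Let $\chi_i$ indicate a test transition, and add

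$$\mathrm{ReLU}(c_i-1+\chi_i)+\mathrm{ReLU}(-c_i-1+\chi_i)$$

to $p_i$. Since $|c_i|\le1$, the added term equals $\chi_i|c_i|$. Finish with (5) and (6). A positive instance gives a word with output zero. On a negative instance, every word has output below $-\gamma$ for $\gamma=(\delta^2/12)^{r+1}$. This number has polynomially many bits.

*The other three restrictions.* Multiplying the last affine map by $1/\gamma$ gives margin $1$ with three layers and large weights. Alternatively, append $\lceil\log_2(1/\gamma)\rceil$ layers that each double the nonpositive output, using $y\mapsto-\mathrm{ReLU}(-y)-\mathrm{ReLU}(-y)$. This gives margin $1$ with $W=1$ and polynomial depth. Appendix A.3 proves hardness with $O(n)$ rotary angles, two layers, weights $O(n)$, and margin $1/10$. ■

**Corollary 11 (Equivalence and length generalization).** *Let $T,T'$ be transformers as in Section 2.1 over one alphabet, and let $\epsilon\in(0,1]$ be rational.*

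*(a) Distinguishing "$|T-T'|\le\epsilon$ on all words" from "$|T-T'|\ge2\epsilon$ on some word" is coNEXP-complete. It is coNP-complete under the restrictions of Theorem 2(b), with $\epsilon$ in place of $\gamma$.*

*(b) There is a computable $N_0$, doubly exponential in a polynomial of the instance size, such that agreement within $\epsilon$ on $\Sigma^{\le N_0}$ implies agreement within $2\epsilon$ on $\Sigma^*$.*

*Proof.* Run both networks in disjoint coordinates, concatenate their angle lists, and pad the shallower network with identity layers. One more layer computes $|T-T'|-2\epsilon$. Theorem 2(a), with margin $\epsilon/2$, gives the upper bounds in (a), and Theorem 7 gives (b). For hardness, take $T$ from the reductions above and compare $\mathrm{ReLU}(T+\gamma)$ with the zero transformer, using $\epsilon=\gamma/2$. ■

## 7 Related work and conclusion

**Decision problems.** The closest result is the NEXP-completeness theorem of Anonymous (2027). Its witness bound uses a sum of capped counters that can only increase. Our potential $\ln Z$ plays the corresponding role without rounding. Sälzer et al. (2025) prove undecidability and fixed-precision hardness results for hard-attention encoders. Bergsträßer et al. (2026) obtain EXPSPACE-completeness for unique-hard attention. Theorem 2(d) is a simple analogue, in our model, of the undecidability results of Sälzer et al. (2026) and Yang et al. (2026). The general idea that a tolerance can restore decidability is familiar from hybrid systems and real arithmetic (Asarin & Bouajjani, 2001; Gao et al., 2012).

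**Length generalization.** Izzo et al. (2025) bound training lengths for one- and two-layer transformers by simulating long inputs with shorter ones. Theorem 7 follows that strategy, at arbitrary depth and with possibly aperiodic rotations. Henry et al. (2026) give quantitative generalization bounds for multi-layer transformers. Zetzsche et al. (2026) study compressed witnesses for counting programs. To our knowledge, the NP and NEXP upper bounds for exact softmax at unbounded length are new.

**Techniques.** Stability estimates like Lemma 3 appear in work on token influence (Hahn, 2020) and on attention as a function of a measure (Castin et al., 2024; Furuya et al., 2025). Counting with uniform attention is standard (Yang & Chiang, 2024). Comparing signed multisets of records comes from offline memory checking (Blum et al., 1994). Barbero et al. (2025) construct positional heads from rotary encodings. Lemma 8 uses the classical positive-kernel proof of Kronecker's theorem.

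**Conclusion.** Up to any positive margin, the largest output of an exact causal softmax transformer over all input lengths has a finite certificate. Depth, weight magnitude, the number of rotary angles, and the margin control the certificate's size. Restricting all four places verification in NP, and each one alone can raise it to NEXP.

## REPRODUCIBILITY STATEMENT

No result relies on computation. The proofs of Theorem 2 and its supporting results use four external facts: undecidability of counter-program halting, NP-hardness of 3-SAT, the tableau encoding of NEXP, and Mahler's inequality as stated in Appendix A.2.

## REFERENCES

Anonymous. Softmax transformers are doubly exponentially succinct. Submission to *ICLR*, 2027.

E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In *LICS*, 2001.

F. Barbero, A. Vitvitskyi, C. Perivolaropoulos, R. Pascanu, and P. Veličković. Round and round we go! What makes rotary positional encodings useful? In *ICLR*, 2025.

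P. Bergsträßer, R. Cotterell, and A. W. Lin. Transformers are inherently succinct. In *ICLR*, 2026.

M. Blum, W. Evans, P. Gemmell, S. Kannan, and M. Naor. Checking the correctness of memories. *Algorithmica*, 12, 1994.

V. Castin, P. Ablin, and G. Peyré. How smooth is attention? In *ICML*, 2024.

T. Furuya, M. V. de Hoop, and G. Peyré. Transformers are universal in-context learners. In *ICLR*, 2025.

S. Gao, J. Avigad, and E. M. Clarke. Delta-decidability over the reals. In *LICS*, 2012.

M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020.

M. Henry, M. Rizvi-Martel, and M. Hahn. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.

Z. Izzo, E. Nichani, and J. D. Lee. Quantitative bounds for length generalization in transformers. arXiv preprint, 2025.

G. Katz, C. Barrett, D. L. Dill, K. Julian, and M. J. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. In *CAV*, 2017.

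K. Mahler. On the approximation of $\pi$. *Indagationes Mathematicae*, 15:30–42, 1953.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

M. Sälzer, E. Alsmann, and M. Lange. Transformer encoder satisfiability: Complexity and impact on formal reasoning. In *ICLR*, 2025.

M. Sälzer, C. Köcher, A. Kozachinskiy, G. Zetzsche, and A. W. Lin. The counting power of transformers. In *ICLR*, 2026.

J. Su, M. Ahmed, Y. Lu, S. Pan, W. Bo, and Y. Liu. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568, 2024.

A. Yang and D. Chiang. Counting like transformers: Compiling temporal counting logic into softmax transformers. arXiv:2404.04393, 2024.

A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, and A. W. Lin. Length generalization bounds for transformers. In *ICML*, 2026.

G. Zetzsche, H. Jiang, A. Yang, P. Bergsträßer, M. Sälzer, D. Chiang, and A. W. Lin. Length generalization for transformers via compression. arXiv:2609.08851, 2026.

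## A Proofs and constructions

### A.1 Bounds and Lipschitz constants

A head output is a convex combination of values. Each layer therefore increases $1+\max_i\|\mathbf h_i\|$ by a factor at most $(SW)^{O(1)}$, independently of the input length. All hidden vectors, including their sine and cosine coordinates, lie in a cube $X$ centered at zero with computable integer radius $A_0=(SW)^{O(L)}$.

Define $F^\ell$ by the last formula in (1), copying the sine and cosine coordinates and then clipping to $X$. Clipping is $1$-Lipschitz and changes no actual computation. The update and value maps are $(SW)^{O(1)}$-Lipschitz. The embedding is $2\pi$-Lipschitz in the phase.

The score is a polynomial of degree at most four in the two augmented vectors, with $S^{O(1)}$ terms and coefficients bounded by $(SW)^{O(1)}$. Its magnitude and Lipschitz constant on $X\times X$ are at most $(SWA_0)^{O(1)}$. A sufficiently large fixed power of $S\lceil W\rceil A_0$ serves as $A$ in (2).

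### A.2 Return times

*Proof of Lemma 8.* For $m=0$, take $\tau=1$. Otherwise put $K=(m+1)^2J^4$ and

$$P(\omega)=\prod_{t=1}^m\cos^{2K}(\pi\omega_t).$$

The Fourier coefficients of $P$ are nonnegative, sum to one, and are supported on $\{-K,\dots,K\}^m$. The constant coefficient is at least $p_0=(2K+1)^{-m}$. Since $\cos^2(\pi x)\le1-4x^2$ for $|x|\le1/2$,

$$\|\omega\|>1/J\quad\Longrightarrow\quad P(\omega)\le e^{-4K/J^2}<p_0/2.\tag{8}$$

The last step uses $4K/J^2=4(m+1)\sqrt K$ and $\ln(2K+1)\le2\sqrt K$.

For $\mathbf k\in\{-K,\dots,K\}^m$, the difference between $\mathbf k\cdot\alpha$ and its nearest integer has the form $u/\pi-u'$, where $u,u'$ are rationals of $\mathrm{poly}(S,\log J)$ bits. If $uu'\ne0$, this difference equals $(u'/\pi)(u/u'-\pi)$. Mahler (1953) proved that

$$|\pi-a/b|>b^{-42}\qquad\text{for all integers }a\text{ and }b\ge2.$$

If $uu'=0$, a nonzero difference is bounded below directly from the bit lengths. In either case, $\mathbf k\cdot\alpha$ is an integer or has distance at least $\beta$ from the integers, for an explicit $\beta=2^{-\mathrm{poly}(S,\log J)}$.

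Average $e^{2\pi\mathrm i n\mathbf k\cdot\alpha}$ over any $\tau$ consecutive integers $n$. The result is $1$ if $\mathbf k\cdot\alpha$ is an integer. Otherwise, summing the geometric series bounds its magnitude by $1/(2\tau\beta)$. For $\tau=\lceil1/(\beta p_0)\rceil$, the average of $P(n\alpha)$ is therefore at least $p_0/2$. By (8), some $n$ in the interval satisfies $\|n\alpha\|\le1/J$. ■

### A.3 Hardness with rotary encodings

We complete Theorem 2(c) by reducing the tableau problem (7) to two-layer transformers with weights $O(n)$ and margin $1/10$. The alphabet is $\Omega$, and the intended input is a tableau prefix ending in $\mathsf{acc}$. Put $m=2n+2$ and use the angles $\pi/2^t$ for $0\le t<m$.

**Reading at an offset.** Consider positions $i\le3M^2$ and an offset $0\le o\le M+1$. For $1\le j\le i$, we have $|i-j-o|<2^m$. The sum

$$\sum_{t=0}^{m-1}\cos\big((i-j-o)\pi/2^t\big)$$

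equals $m$ if $j=i-o$. Otherwise it is at most $m-2$, because the term indexed by the $2$-adic valuation of $i-j-o$ equals $-1$.

This sum is the rotary score of the query pairs $(1,0)$ and the key pairs $(\cos(o\pi/2^t),\sin(o\pi/2^t))$. Approximate each key coordinate by a rational within $1/(8m)$, which changes the score by less than $1/4$. Give BOS a zero rotary key, and give it score $m-1$ through an unrotated coordinate. Multiply the query by $4m$.

Position $\max\{i-o,0\}$ now exceeds every other score by at least $3m$. The other positions together have attention mass at most $2^me^{-3m}<1/100$. With one-hot values, the head returns the indicators of the symbol at that position, including BOS, each within $1/100$.

**Local checks.** The first layer has one such head for each offset in $\{0,\dots,|u|\}\cup\{M-1,M,M+1\}$. The head for offset $o$ reads BOS exactly when $i\le o$. Thus the violations of (7) at a position $i\ge1$ are described by polynomially many patterns, with BOS read as $\#$ inside $\varphi$. Each pattern is a conjunction of $k\le4$ statements of the form "the symbol at this offset belongs to this set". Each includes a statement that excludes BOS, so none matches at position zero.

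For each pattern, add its approximate indicators, subtract $k-\tfrac12$, and apply ReLU. Let $p_i$ be the sum over patterns. It is always nonnegative. For $i\le3M^2$, it is zero if there is no violation at $i$, and at least $1/4$ otherwise.

**Global check.** In the second layer, one head uses score $4mp_j$ and value $p_j$. Its output $c$ is always nonnegative. For $N\le3M^2$, it is zero if there is no violation. If there is one, the violating positions receive mass at least $e^m/(e^m+2^m)\ge1/2$, so $c\ge1/8$.

Another head gives BOS value $1$ and a rational score $\sigma$ with $M^2\le e^\sigma\le\frac32M^2$. All other scores and values are zero. Its output $y=e^\sigma/(e^\sigma+N)$ is at least $1/2$ for $N\le M^2$, and at most $1/3$ for $N>3M^2$. Set

$$T(w)=-c-\mathrm{ReLU}(\tfrac12-y)-\mathbb 1\{a_N\ne\mathsf{acc}\}.$$

A positive tableau instance gives a word with output zero. On a negative instance, every word has length greater than $3M^2$, violates (7), or does not end in $\mathsf{acc}$. Its output is at most $-1/8<-1/10$. All weights have magnitude $O(n)$ and are computable in polynomial time. ■
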